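# A restoration theorem for shortest paths in directed graphs when the arc costs change

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every directed graph with $n$ nodes, real arc costs and only cycles of positive cost has $\lceil\log n\rceil$ nested induced subgraphs with the following property. If the costs of any $k$ arcs are raised or lowered, without creating negative cycles, then every new shortest path is a concatenation of $O(k^2\log^{11}n)$ single arcs and old shortest paths of these subgraphs. The subgraphs depend neither on the change nor on $k$. With the shortest paths of the input graph alone, $\Omega(n)$ pieces may be needed already for $k=1$. For real costs the proof is existential. For integer costs, subgraphs with a similar guarantee can be built along any sequence of changes, with fewer than $n$ revisions, each taking polynomial time.

**Keywords:** shortest paths, reoptimization, restoration lemma, directed graphs.

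## 1 Restoring shortest paths

Transportation and communication networks are often analyzed under many scenarios, each differing from a base network in a few arc costs. The reoptimization methods of Gallo [9], Fujishige [8], and Pallottino and Scutellà [15] exploit the expectation that the new shortest paths consist of a few portions of old ones.

For cost decreases this expectation is correct, since between two changed arcs a new shortest path is also an old one. Accordingly, the algorithm in [15] absorbs $k$ decreases in at most $k$ phases. Increases behave differently. They are handled in [15] by hanging subtrees of the old tree in successive rounds, and a single increase may require about $n$ rounds.

In undirected graphs, the *restoration lemma* of Afek, Bremler-Barr, Kaplan, Cohen and Merritt [1] gives a positive answer. After $k$ edge failures, a shortest path consists of at most $k+1$ old shortest paths and $k$ single edges. This lemma has been refined in [2, 3], and it is a basic tool of the exact distance oracle for many failures in [7]. As observed in [1], it is false for directed graphs.

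For directed graphs, distance oracles of nearly quadratic size are known for one failure [5] and for two [6]. Algebraic methods handle larger changes when the costs are small integers [4], but they do not decompose the new paths. The sampling method of Weimann and Yuster [17] gives a decomposition into about $n/q$ pieces, using $O(kq^k\log n)$ subgraphs. To our knowledge, no earlier result gives a number of pieces polynomial in $k$ and $\log n$ from a stock of $n^{O(1)}$ paths, with an exponent independent of $k$.

This paper provides such a result, for any directed graph whose cycles have positive cost. We rank the nodes on $\ell$ levels, and store the shortest paths of the $\ell$ subgraphs induced by the nodes up to each level. For a suitable ranking, after any change of the arcs incident to $k$ nodes which creates no negative cycle, every shortest path splits into
$$O(k^2\ell^2n^{1/\ell}\log^9n)$$
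pieces. The factor $n^{1/\ell}$ is unavoidable for families of $\ell$ induced subgraphs which include the input graph.

With logarithmically many levels, increases and decreases can therefore both be reoptimized in $k^2\log^{O(1)}n$ parallel rounds. The gain concerns the structure of the paths and the number of rounds. We do not claim a sequential improvement over recomputation, which now takes almost linear time [12].

The use of geometrically shrinking levels is borrowed from expander hierarchies [16]. The closest constructions are the length-constrained expander decompositions [10, 11], from which we take the exponential weights used in Lemma 6. The argument for real costs is different, and does not depend on the magnitude of the costs.

Section 2 states the problem. Section 3 proves the restoration theorem, and then presents the algorithm and the lower bounds.

## 2 The problem

Let $G=(N,A)$ be a directed graph with $n\ge2$ nodes and real arc costs $c_{uv}$. We assume that every directed cycle has positive cost. Logarithms are in base 2, and $h=\lceil\log n\rceil$.

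For an induced subgraph $H$, let $d_H(u,v)$ be the distance from $u$ to $v$ in $H$ with respect to $c$. It is $+\infty$ if there is no such path, in particular if $u$ or $v$ is not in $H$.

Let $X\subseteq N$, with $|X|=k\ge1$. A *change at $X$* is a cost vector $c'$ which has no negative cycle and agrees with $c$ on the arcs of $G-X$. The other costs are arbitrary, and the value $+\infty$ represents a failure. A change of $k$ arcs is a special case, with $X$ the set of their tails.

A *ranking on $\ell$ levels* gives each node a rank in $\{0,\dots,\ell-1\}$. Let $G_i$ be the subgraph induced by the nodes of rank at most $i$, and write $d_i=d_{G_i}$. Thus $G_0\subseteq\dots\subseteq G_{\ell-1}=G$.

**Definition 1:** A path from $u$ to $v$ is *safe* for $X$ if, for some $i$, it is a shortest path of $G_i$ with respect to $c$, and no shortest path of $G_i$ from $u$ to $v$ meets $X$. A *piece* is a safe path or a single arc.

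A safe path can be replaced by any stored shortest path of $G_i$ with the same ends, so ties may be broken arbitrarily. We seek one ranking such that, for every change, every new shortest path splits into few pieces.

Passing to reduced costs with respect to a feasible dual vector for $c$, in both $c$ and $c'$, preserves shortest paths and cycle costs. Hence we assume $c\ge0$ from now on.

An *$X$-potential* is a function $\pi:N\to\mathbb R$ such that $\pi(v)-\pi(u)\le c_{uv}$ for every arc of $G-X$. It satisfies
$$\pi(v)-\pi(u)\le d_{G-X}(u,v),\qquad\forall u,v\in N. \tag{1}$$

If $P$ is a shortest path after a change at $X$, then some $X$-potential is tight on all the arcs of $P$ which lie in $G-X$. To obtain it, add arcs of very large cost from the origin of $P$ to all the other nodes, and take the new distances from that origin.

## 3 The hierarchical approach

### 3.1 Two simple cases

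Suppose first that $G$ is acyclic and that the nodes of $X$ fail. Fix a topological order, and remove from a new shortest path the arcs which jump over a node of $X$. There are at most $k$ such arcs. Each remaining subpath is safe in $G$, because no node of $X$ lies between its ends. So one level suffices.

Consider now a path $a_1,\dots,a_q$ with arcs of cost 4. Add two nodes $y$ and $x$, the arc $(y,x)$, and all the arcs $(a_j,y)$ and $(x,a_j)$, each of cost 1. If the cost of $(y,x)$ becomes very large, the path $a_1,\dots,a_q$ becomes a shortest path, although none of its arcs was one before. With one level it needs $n-3$ pieces. If $x$ is given a higher rank than the other nodes, it is a single piece.

In the second case, one node shortcuts many disjoint portions of a path, and thus lies on cycles with many of its nodes. We show that this is the only obstacle, and then that a ranking can control all its occurrences at once.

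### 3.2 Fans and pieces

**Definition 2:** Let $H$ be an induced subgraph and $\pi:N\to\mathbb R$. A *$\pi$-fan in $H$* consists of a *center* $x$ and of distinct *leaves* $a_1,\dots,a_q\ne x$, such that the numbers $\alpha(a_j)=d_H(a_j,x)$ and $\beta(a_j)=d_H(x,a_j)$ are finite and
$$\pi(a_j)+\alpha(a_j)\le\pi(a_{j+1})-\beta(a_{j+1}),\qquad j=1,\dots,q-1. \tag{2}$$

Put $\rho(a)=\alpha(a)+\beta(a)$. This is positive by our assumption on the cycles. Condition (2) says that the intervals $[\pi(a)-\beta(a),\pi(a)+\alpha(a)]$, of lengths $\rho(a)$, follow each other without overlapping.

Any subsequence of the leaves gives a fan. A fan in $H$ is also a fan in every larger induced subgraph. We call fans *disjoint* if their sets of leaves are pairwise disjoint.

**Definition 3:** A ranking has *width at most $W$ at $X$* if the following holds for every $X$-potential $\pi$ and every $i$. Any family of at most $|X|+1$ disjoint $\pi$-fans in $G_i$, whose leaves have rank $i$ and lie outside $X$, has at most $W$ leaves in total.

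**Lemma 1:** If a ranking on $\ell$ levels has width at most $W$ at $X$, then after any change at $X$ every shortest path splits into $O(k\ell(\ell W+k))$ pieces.

**Proof:** Let $P$ be the path, and let $\pi$ be an $X$-potential which is tight on $P-X$. Deleting the nodes of $X$ from $P$ leaves at most $k+1$ subpaths, called *sections*.

Let $R$ be a subpath of a section, from $u$ to $v$. Its *level* $i$ is the largest rank of its nodes. We say that $x\in X$ *threatens* $R$ if
$$d_i(u,x)+d_i(x,v)\le c(R)=\pi(v)-\pi(u). \tag{3}$$

A single node is never threatened. If $x$ threatens $R$, it threatens every subpath of the section which contains $R$. If $R$ is not threatened, then every shortest path of $G_i$ from $u$ to $v$ avoids $X$, and by (1) it costs at least $c(R)$. So $R$ is safe.

From each section, repeatedly remove the minimal threatened initial subpath, called a *block*, together with the arc which follows it. Assign each block to a node which threatens it. A block without its last node is safe, and so is the final remainder of a section. Hence, if there are $T$ blocks, $P$ splits into at most $3T+3k+1$ pieces.

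Fix $x\in X$ and a section which contains $T'\ge1$ blocks assigned to $x$. Enlarge these blocks to consecutive subpaths $R_1,\dots,R_{T'}$ which partition the nodes of the section. They are all threatened by $x$.

Among any $2\ell+1$ consecutive ones, some interior $R_j$ has a level at least as large as those of $R_{j-1}$ and $R_{j+1}$. Indeed, a sequence of levels without such a term is a strictly decreasing sequence followed by a strictly increasing one, so it has at most $2\ell$ terms.

We thus obtain $\lfloor T'/(2\ell+1)\rfloor$ disjoint triples $(R_{j-1},R_j,R_{j+1})$. In each of them, mark a node $a$ of largest rank in $R_j$. If this rank is $i$, the whole triple lies in $G_i$. By (3), both $d_i(a,x)$ and $d_i(x,a)$ are finite.

We claim that the marked nodes of rank $i$ in the section form a $\pi$-fan in $G_i$ with center $x$. Let $a$ precede $a'$ among them. Let the last subpath in the triple of $a$ go from $u$ to $v$, and the first subpath in the triple of $a'$ go from $u'$ to $v'$. Then
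$$
\begin{aligned}
\pi(a)+d_i(a,x)&\le\pi(u)+d_i(u,x)\le\pi(v)-d_i(x,v)\\
&\le\pi(u')+d_i(u',x)\le\pi(v')-d_i(x,v')\le\pi(a')-d_i(x,a').
\end{aligned}
$$
The first and the last inequalities hold because the triples lie in $G_i$. The second and the fourth follow from (3). The third states that the closed walk from $x$ to $v$, along the section to $u'$, and back to $x$ has non-negative cost. This proves the claim.

For the fixed $x$, all the sections together therefore contain at most $W$ marked nodes of each rank. So at most $(2\ell+1)(\ell W+k+1)$ blocks are assigned to $x$. Summing over $x\in X$ completes the proof. □

### 3.3 A ranking of small width

We first show that few fans can coexist if each potential is consistent with the distances in the fans of all the other potentials. A minimax argument then turns this packing bound into a small set of nodes whose removal leaves few fans.

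Throughout this section, $s=12h^2$ and $t=200h^3$.

#### 3.3.1 The packing bound

Let $U\subseteq N$ be nonempty, and give each $u\in U$ a vector $p(u)\in\mathbb R^q$, where $q\ge2$. A pair $\{u,v\}$ is *$\tau$-steep* if
$$|p_\tau(u)-p_\tau(v)|>s\,|p_\sigma(u)-p_\sigma(v)|,\qquad\forall\sigma\ne\tau.$$
A pair is steep for at most one index. The next proof uses region growing, as in [14].

**Lemma 2:** For each $\tau$, let $M_\tau$ be a set of pairwise disjoint $\tau$-steep pairs. Then $\sum_\tau|M_\tau|\le3|U|\log|U|$.

**Proof:** We use induction on $|U|$. If there are no pairs, there is nothing to prove. Otherwise choose $\tau$ and $\{u,v\}\in M_\tau$ which maximize $\Delta=p_\tau(v)-p_\tau(u)$. The two nodes of any given pair outside $M_\tau$ differ by less than $\Delta/s$ in coordinate $\tau$. Define
$$S_j=\{z\in U:\ p_\tau(z)\le p_\tau(u)+j\Delta/s\},\qquad 0\le j\le5h^2.$$
The analogous sets grown downwards from $v$ are disjoint from these. By symmetry we may thus assume $|S_j|\le|U|/2$ for all $j$.

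Let $e_j$ count the given pairs outside $M_\tau$ which are contained in $S_j$. By induction, $e_j\le3h|S_j|$.

Suppose that, for every $j<5h^2$, more than $2|S_j|$ pairs outside $M_\tau$ have exactly one node in $S_j$. These pairs are contained in $S_{j+1}$, so $e_1\ge2$ and
$$e_{j+1}\ge e_j+2|S_j|\ge\Big(1+\frac2{3h}\Big)e_j.$$
Then $e_j$ at least doubles every $2h$ steps, and $e_{1+4h^2}>n^2$. This is impossible.

Hence, for some $S=S_j$, at most $2|S|$ pairs outside $M_\tau$ have exactly one node in $S$. At most $|S|$ pairs of $M_\tau$ do so. By induction on $S$ and on $U\setminus S$, the number of pairs is at most
$$3|S|(\log|U|-1)+3(|U|-|S|)\log|U|+3|S|=3|U|\log|U|.\qquad\square$$

**Lemma 3:** Let $\pi^1,\dots,\pi^q$ be real functions on $N$, with $q\ge2$. For each $\tau$, let $\mathcal F_\tau$ be a family of disjoint $\pi^\tau$-fans, in any induced subgraphs, each with $t$ leaves, all in $U$. Suppose that every leaf $a$ of a fan of $\mathcal F_\tau$ with center $x$ satisfies
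$$-\alpha(a)\le\pi^\sigma(a)-\pi^\sigma(x)\le\beta(a),\qquad\forall\sigma\ne\tau. \tag{4}$$
Then $\sum_\tau|\mathcal F_\tau|\le7h|U|$.

**Proof:** Put $p(u)=(\pi^1(u),\dots,\pi^q(u))$, and define
$$\mathcal B(u,R)=\{z\in U:\ \|p(z)-p(u)\|_\infty<R\}.$$
By (4), two leaves $a,a'$ of a fan of $\mathcal F_\tau$ satisfy
$$p_\sigma(a')-p_\sigma(a)\le\alpha(a)+\beta(a')\le\rho(a)+\rho(a'),\qquad\forall\sigma\ne\tau. \tag{5}$$

By Lemma 2, at most $3h|U|$ fans contain two leaves which are steep for the index of their own family. We charge each remaining fan to one of its leaves.

Consider such a fan in $\mathcal F_\tau$, and let $b_0$ be a leaf with minimum $\rho$. At least $100h^3$ leaves lie on one side of $b_0$. We treat the fans in which they precede $b_0$. The other case is symmetric: negate all the vectors, exchange $\alpha$ with $\beta$, and reverse the order of the leaves.

Let $b_1,b_2,\dots$ be the leaves met going backwards from $b_0$. For $j\ge1$, let
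$$g_j=\big(p_\tau(b_0)-\beta(b_0)\big)-\big(p_\tau(b_j)+\alpha(b_j)\big)$$
be the gap between the intervals of $b_j$ and $b_0$. By (2), $g_1\ge0$ and $g_{j+1}\ge g_j+\rho(b_j)$.

Since $\{b_0,b_j\}$ is not $\tau$-steep, (5) gives $g_j\le p_\tau(b_0)-p_\tau(b_j)\le2s\rho(b_j)$. Thus $g_{j+1}\ge(1+\frac1{2s})g_j$, and
$$g_{j+2s}\ge2g_j. \tag{6}$$
From (5), the definition of $g_j$ and the choice of $b_0$, we also get
$$\|p(b_0)-p(b_j)\|_\infty\le g_j+\rho(b_j)+\rho(b_0)\le g_{j+2}, \tag{7}$$
$$p_\tau(b_0)-p_\tau(b_j)\ge p_\sigma(b_0)-p_\sigma(b_j)+g_j,\qquad\forall\sigma\ne\tau. \tag{8}$$

For $j\ge2$, let $S_j=\mathcal B(b_0,g_j/2)$, which contains $b_0$. By (8), for every $z\in S_j$ the unique largest coordinate of $p(z)-p(b_j)$ is $\tau$. By (6) we have $g_{j+8s}\ge8g_{j+2}$, so (7) gives
$$S_j\subseteq\mathcal B(b_j,2g_{j+2})\subseteq S_{j+8s}.$$

The sets $S_2,S_{2+8s},\dots,S_{2+8sh}$ are all defined, since $2+8sh\le100h^3$. Their sizes cannot more than double at each of the $h$ steps. Therefore, for some $j$, the set $S_j$ contains at least half of the ball $\mathcal B(b_j,2g_{j+2})$. Charge the fan to $b_j$, and record this set and this ball.

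Consider the fans charged to one node $b$. They have different indices $\tau$. Their recorded sets are therefore disjoint, because each node $z$ in such a set determines $\tau$ as the largest coordinate of $p(z)-p(b)$.

List these fans by increasing radius of their balls, which are all centered at $b$. Each ball contains its own set and all the previous ones, and its own set fills at least half of it. So the union of the sets at least doubles at each step, and at most $h+1$ fans are charged to $b$.

Including the symmetric case, the number of fans is at most $3h|U|+2(h+1)|U|\le7h|U|$. □

#### 3.3.2 The construction of the levels

**Lemma 4:** For every $U\subseteq N$ and every integer $\lambda\ge1$, there is a set $Y$ of $O(h^6|U|/\lambda)$ nodes with the following property. For every nonempty $X$ and every $X$-potential $\pi$, any family of disjoint $\pi$-fans in $G-Y$, each with $t$ leaves, all in $U$, has fewer than $\lambda|X|$ members.

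**Proof:** Fix a power of two $\kappa\le n$, and put $f=\lambda\kappa$. A *witness* consists of:

- a set $X$ with $1\le|X|<2\kappa$, and an $X$-potential $\pi$;
- an induced subgraph $H$;
- $f$ disjoint $\pi$-fans in $H$, each with $t$ leaves, all in $U$.

Among witnesses which differ only in $\pi$ we keep one, so that there are finitely many. If there is none, put $Y_\kappa=\emptyset$. Otherwise $f\le|U|$.

A witness has $2tf$ *tests*, namely the triples $(a,x,\alpha(a))$ and $(x,a,\beta(a))$ for each leaf $a$ and its center $x$. A set $Z\subseteq N$ *fails* the test $(u,v,\theta)$ if $d_{G-Z}(u,v)>\theta$.

Consider the following finite zero-sum game. One player chooses a set $Z$ with $|Z|<2\kappa$, and the other chooses a witness. The first player gains the fraction of its tests which $Z$ fails. Put
$$q=\lfloor14h|U|/f\rfloor+1,\qquad\varepsilon=\frac1{4tq},$$
so that $2\le q\le15h|U|/f$. We claim that the value of the game is at least $\varepsilon$.

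Otherwise, there is a distribution on the witnesses against which every $Z$ gains less than $\varepsilon$. Draw $q$ witnesses independently from it, with sets $X^\tau$ and potentials $\pi^\tau$. Count the events in which a set $X^\sigma$ fails a test of a witness $\tau\ne\sigma$. Their expected number is less than $q^2\cdot2tf\varepsilon=qf/2$.

So, in some outcome, more than $qf/2>7h|U|$ of the $qf$ fans have no test failed by the set of another witness. By (1), these fans satisfy (4). This contradicts Lemma 3, and proves the claim.

By the minimax theorem, there is a distribution on the sets $Z$ such that every witness has a test failed with probability at least $\varepsilon$. Call such tests *heavy*.

For each ordered pair $(u,v)$, consider the heavy test $(u,v,\theta)$ with the largest $\theta$, if there is one. Draw $3h/\varepsilon=12htq$ sets independently. The probability that one of these tests is failed by no drawn set is at most $n^2e^{-3h}<1$. Hence, for some outcome, the union $Y_\kappa$ of the drawn sets fails every heavy test. Moreover,
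$$|Y_\kappa|\le2\kappa\cdot12htq\le360h^2t|U|/\lambda.$$

Let $Y$ be the union of the at most $h+1$ sets $Y_\kappa$. It has the stated size.

Suppose that some $X$ and $\pi$ violate the statement, and choose $\kappa$ with $\kappa\le|X|<2\kappa$. Then there is a witness with $H=G-Y$. Its tests have the form $(u,v,d_{G-Y}(u,v))$, so no subset of $Y$ fails any of them. But one of them is heavy, and is failed by $Y_\kappa$. This is a contradiction. □

We can now prove the main result.

**Theorem 1:** Let $G$ be a directed graph with real costs in which every cycle has positive cost, and let $\ell\ge1$. There is a ranking on $\ell$ levels such that, for every $k\ge1$ and every change at a set of $k$ nodes, every new shortest path splits into
$$O(k^2\ell^2n^{1/\ell}\log^9n)$$
pieces. For $\ell=\lceil\log n\rceil$, this is $O(k^2\log^{11}n)$.

**Proof:** Choose $\lambda=\Theta(h^6n^{1/\ell})$ so that Lemma 4 gives $|Y|\le|U|/(2n^{1/\ell})$. Put $U_0=N$, and let $U_{i+1}$ be the set $Y$ obtained for $U=U_i$. Then $U_\ell=\emptyset$. Define the rank of $v$ as the largest $i$ with $v\in U_i$.

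The nodes of rank $i$ belong to $U_i$, and $G_i\subseteq G-U_{i+1}$. Take at most $k+1$ fans as in Definition 3, and cut them into fans with $t$ leaves, discarding fewer than $t$ leaves from each. By Lemma 4, fewer than $\lambda k$ fans result. The width at $X$ is therefore at most
$$t(\lambda k+k+1)=O(kh^9n^{1/\ell}),$$
and Lemma 1 applies. □

### 3.4 The reoptimization algorithm

#### 3.4.1 The rounds

Given a ranking, store a shortest path tree of $G_i$ rooted at $u$, for every level $i$ and every node $u$ of $G_i$. These tables take $O(\ell n^2)$ memory. For a change $c'$ at $X$ and a root $r$, perform the following operations:

- for $u\ne v$, let $\gamma_{uv}$ be the minimum among $c'_{uv}$, if this arc exists, and the values $d_i(u,v)$ whose stored path avoids $X$ ($+\infty$ if there is no such value); set $\gamma_{uu}:=0$;
- set the label $\delta_r:=0$, and $\delta_v:=+\infty$ for $v\ne r$;
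- in each *round*, set $\delta_v:=\min_u\{\delta_u+\gamma_{uv}\}$ simultaneously for all $v$; stop when no label changes.

Every finite $\gamma_{uv}$ is the new cost of a path from $u$ to $v$, and $\gamma_{uv}$ is at most the new cost of any piece with these ends. So, if all shortest paths split into at most $B$ pieces, the labels are optimal after $B$ rounds. They are also optimal whenever a round changes nothing, since then Bellman's conditions hold on every arc.

With preorder intervals on the stored trees, checking whether a stored path meets $X$ takes $k$ independent ancestor tests. A round takes $O(n^2)$ work and $O(\log n)$ parallel time. From Theorem 1 we get:

**Corollary 1:** Given the tables of the ranking of Theorem 1 with $\ell=\lceil\log n\rceil$, the distances from any root after a change at $k$ nodes can be computed in $k^2\log^{O(1)}n$ parallel time and $k^2n^2\log^{O(1)}n$ work. The distances between all pairs are given by $O(1+\log k+\log\log n)$ min-plus squarings of $\gamma$.

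For dense graphs and polylogarithmic $k$, this is nearly linear work and polylogarithmic time. No such bound is known for solving the directed problem from scratch; see [13] for the known trade-offs.

#### 3.4.2 Building the ranking along a sequence of problems

The game in Lemma 4 has exponential size. We now assume that the original base costs are integers in $[-C,C]$, with $C\ge1$, and build the ranking from the changes which actually occur. Each change is measured with respect to the base costs, and its new costs may be real.

Let $\rho_H(u,v)=d_H(u,v)+d_H(v,u)$ be the round trip distance, and write $\rho_i=\rho_{G_i}$. It is symmetric, satisfies the triangle inequality, and is unaffected by the use of reduced costs. For $u\ne v$, a finite value is an integer in $[1,2nC]$. Its *scale* is the power of two $w$ such that the value lies in $(w/2,w]$. There are at most $\Lambda=\lceil\log(2nC)\rceil+1$ scales.

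Two distinct nodes $u,v\notin X$ of the same rank $i$ are *separated by $X$* if $\rho_i(u,v)$ is finite and
$$\rho_{G-X}(u,v)\ge40h\,\rho_i(u,v).$$

Initially all the ranks are 0. The procedure *Revise*$(X)$ repeats the following *promotion* as long as possible:

- find a rank $i$ with more than $6h\Lambda|X|$ disjoint pairs separated by $X$, and give rank $i+1$ to all the nodes of $X$ of rank at most $i$.

The condition can be checked in polynomial time, by computing distances and a maximum matching.

**Lemma 5:** When *Revise*$(X)$ stops, the width at $X$ is $O(kh^2\Lambda)$.

**Proof:** Take at most $k+1$ fans as in Definition 3. In each fan, group the leaves $a$ by the scale $w$ of $\rho(a)$. Cut each group into runs of $160h+2$ consecutive leaves, with at most one incomplete run.

The first and the last leaves $a,a'$ of a complete run satisfy $\rho_i(a,a')\le2w$. Between their intervals lie $160h$ intervals, each longer than $w/2$. By (1) and (2),
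$$\rho_{G-X}(a,a')\ge\pi(a')-\pi(a)\ge80hw.$$
So $a$ and $a'$ are separated by $X$. There are thus at most $6h\Lambda k$ complete runs, and at most $(k+1)\Lambda$ incomplete ones. □

**Lemma 6:** In any sequence of calls to *Revise*, fewer than $n$ promotions take place, and no rank exceeds $h$.

**Proof:** Each graph $G_i$ can only lose nodes. For a node $u$ of rank $i$ and a scale $w$, define
$$\Phi_w(u)=\sum_{z\in G_i}(4/5)^{\rho_i(u,z)/w}.$$
While $u$ has rank $i$, this value lies in $[1,n]$ and never increases.

Consider a promotion at rank $i$ and one of its separated pairs $\{u,v\}$. Let $w$ be the scale of $\rho_i(u,v)$ before the promotion. At that time, the terms of any node $z$ in $\Phi_w(u)$ and in $\Phi_w(v)$ are within a factor $5/4$ of each other.

Afterwards $G_i\subseteq G-X$, so $\rho_i(u,v)\ge20hw$. Hence, for each $z$, one of its two new terms is at most $(4/5)^{10h}\le1/(4n)$. Denoting the new values by $\Phi'_w$, we get
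$$\Phi'_w(u)+\Phi'_w(v)\le\tfrac54\min\{\Phi_w(u),\Phi_w(v)\}+\tfrac14\le\tfrac32\min\{\Phi_w(u),\Phi_w(v)\}.$$
So one of the two values falls to at most $3/4$ of what it was. For a given node, rank and scale, this can happen at most $3h$ times.

Let $n_i$ be the number of nodes which ever have rank $i$. The promotions at rank $i$ use at most $3h\Lambda n_i$ pairs in total, and more than $6h\Lambda$ pairs for each promoted node. Therefore $n_{i+1}\le n_i/2$, and no rank exceeds $h$.

Each promotion raises some rank. Otherwise $G_i\subseteq G-X$ would hold beforehand, and no pair would be separated. The number of promotions is thus at most $\sum_{i\ge1}n_i<n$. □

Let $B=O(k^2h^4\Lambda)$ be the bound given by Lemmas 1 and 5 with $\ell=h+1$. For each change, the algorithm performs at most $B+1$ rounds with the current tables. If the last of them still modifies a label, it calls *Revise*$(X)$, recomputes the tables and repeats the rounds.

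Such a call makes at least one promotion, because otherwise Lemmas 1 and 5 would already have applied. From Lemma 6:

**Theorem 2:** Let the base costs be integers in $[-C,C]$, with all cycles of positive cost. The algorithm solves any sequence of changes of the base costs, and keeps tables of size $O(n^2\log n)$. With fewer than $n$ exceptions in the whole sequence, a change at $k$ nodes is solved in
$$O(k^2\log^4n\,\log(nC))$$
rounds, without modifying the tables. The initialization and each exception take polynomial time.

For a fixed $k$, the ranking can also be completed in advance. It suffices to call *Revise* on all the sets of at most $k$ nodes until no promotion occurs, which takes $n^{k+O(1)}$ arithmetic operations.

### 3.5 About the number of levels and of pieces

The dependence on the number of levels in Theorem 1 is essentially the best possible for induced subgraphs, even if they are not nested.

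**Theorem 3:** For all $\ell\ge1$ and $D\ge2$, there is a graph $G$ with positive costs and $n\le2D^\ell$ nodes with the following property. For any family of $\ell$ induced subgraphs which includes $G$, some change at no more than $\ell$ nodes produces a unique shortest path which cannot be split into fewer than $D-1$ single arcs and shortest paths of these subgraphs.

**Proof:** Take the nodes of a complete $D$-ary tree of depth $\ell$. Join each node to each of its proper ancestors by two opposite arcs of cost 1. Join the children of each internal node $v$ by a directed path $P_v$ with arcs of cost 3.

Let $X_v$ consist of $v$ and its ancestors. If the nodes of $X_v$ fail, $P_v$ is the only path between its ends.

Suppose that every $P_v$ splits into fewer than $D-1$ parts. Then one part has at least two arcs, so it is a shortest path of a member $H$ of the family. This $H$ contains a child of $v$. It contains no node of $X_v$, since such a node would give a route of cost 2.

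Starting from the root $v_0$, we thus find a descending sequence $v_1,\dots,v_\ell$ and members $H_1,\dots,H_\ell$ such that $H_j$ contains $v_j$ but none of $v_0,\dots,v_{j-1}$. These members are distinct, and none of them is $G$. So the family has at least $\ell+1$ members, a contradiction. □

From Theorems 1 and 3:

**Corollary 2:** For graphs whose cycles have positive cost, and families of induced subgraphs which include $G$, $\Theta(\log n/\log\log n)$ subgraphs are necessary in the worst case, and sufficient, for a number of pieces polynomial in $k$ and $\log n$.

Finally, the number of pieces must grow almost linearly with $k$. Connect in series $k$ pairs of parallel two-arc routes. Failing one middle node in each pair leaves any prescribed one of $2^k$ paths. If $M$ paths and arcs are stored and $B$ pieces always suffice, then $(M+1)^B\ge2^k$. Hence $B=\Omega(k/\log n)$ for any stock of polynomial size.

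## 4 Conclusions

We have shown that, in a directed graph with cycles of positive cost, the shortest paths after a small change can always be assembled from a few precomputed ones. It is enough to store the shortest paths of logarithmically many nested subgraphs, and the same subgraphs serve all changes, whether costs rise or fall.

Three questions remain open. The first is the true dependence on $k$, which lies between linear and quadratic up to logarithmic factors. The second is whether a ranking valid for all $k$ can be computed in advance in polynomial time. The third is whether the pieces of a given path can be found sequentially in time close to their number. We have not tried to reduce the logarithmic factors, and it would be useful to measure how many levels and pieces are needed on actual transportation networks.
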